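# A Short Proof That the Union-Free Generic Sets of Partial Orders Are Connected

Claude

*Autonomous unpublished manuscript*

**Abstract.** The union-free generic (ufg) depth of Blocher, Schollmeyer, Nalenz and Jansen measures centrality in a sample of partial orders. Its computation rests on their connectedness theorem: every ufg set with $k\ge 3$ members contains an ufg set with $k-1$ members. We give a short, self-contained proof without case distinctions. It combines two facts: a closure can be traversed by changing one pair at a time, and each such change can be compensated by a single partial order. The argument also shows that any prescribed member can be kept in the smaller set, and it corrects the description of the two-element ufg sets.

**Keywords:** partial orders, data depth, closure operator, connectedness, well-graded family

## 1. Introduction and Related Literature

This section explains the role of the connectedness theorem and relates our proof to earlier ones.

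### 1.1 Motivation

When algorithms are judged by several performance measures at once, each benchmark data set yields a *partial order* of the algorithms. To tell typical orders from atypical ones, Blocher et al. (2023, 2024) introduced the *ufg depth*. It is modeled on the simplicial depth of Liu (1990), with *ufg sets* of partial orders replacing the vertex sets of simplices. Essentially the same sets are called proper premises in formal concept analysis (see Ganter and Wille, 2012) and Carathéodory independent sets in abstract convexity (see van de Vel, 1993).

Few subsets of a sample need be ufg sets, so one would like to generate them by adding one member at a time. It is not obvious that this finds all of them, because a subset of an ufg set can fail to be one (see Example 1). The guarantee comes from the main structural result of Blocher et al. (2024), their Theorem 3, which is the subject of this paper.

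### 1.2 Comparing the Proofs

A first proof was proposed by Schollmeyer and Blocher (2023), who later declared it invalid in a corrigendum. Its replacement in Blocher et al. (2024) is the only other proof we know of. That proof introduces two kinds of distinguishing pairs, derives a normal form for a witnessing order by means of a transitive hull, and then splits into two cases. The harder case needs an auxiliary claim, proved by descent along transitive chains, followed by a deletion procedure that must preserve the normal form.

We keep the idea, present in both papers, of changing a witnessing order pair by pair. Our proof differs in two respects.

(I) We do not control which pairs are changed. Any path from a witnessing order to a member of the set will do, so neither the normal form nor the auxiliary claim is needed.

(II) We treat the presence and the absence of a pair alike. This removes the two kinds of distinguishing pairs and the case distinction.

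The ingredients are known, and we prove them in full. Lemma 1 is the unfolding of the definition given in Blocher et al. (2024, Lemma 1). Equivalence (1) expresses the formal context of Blocher et al. (2022); Albenque and Knauer (2016) describe convex hulls in partial cubes in a similar way. Lemma 2 is a form of the classical fact that the partial orders are well-graded (Bogart, 1973; Doignon and Falmagne, 1997). Following a path until a property changes is the usual method for interpolation theorems in graph theory (e.g., Harary et al., 1983). Our contribution is the observation that these facts alone imply the theorem.

### 1.3 Outline of the Paper

Section 2 states the computational consequences. Sections 3 and 4 contain the definitions. The proof is in Section 5.1, and Section 5.2 adds two corollaries. Section 6 concludes.

## 2. Summary for Practitioners

By Theorem 3 and Corollary 4, the following scheme finds every ufg set in a sample.

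1. List all two-element sets of observed orders that differ in at least two pairs. Compare the full relations here, since comparing Hasse diagrams can give the wrong answer (see Remark 1).
2. For $k=3,4,\ldots$, test only those sets of size $k$ that are the union of two ufg sets of size $k-1$.
3. Stop at the first size for which no ufg set is found.

## 3. Preliminaries

Let $M$ be a finite nonempty set. A *poset* is a reflexive, antisymmetric and transitive subset of $M\times M$, and $\mathcal P$ is the set of all posets. Elements of $M\times M$ are called *pairs*.

Two posets *agree* on a pair if both contain it or neither does. They are *adjacent* if they disagree on exactly one pair. A *path* is a finite sequence of posets in which consecutive terms are adjacent.

A pair $(a,b)\in q$ with $a\ne b$ is a *cover pair* of the poset $q$ if no $c\notin\{a,b\}$ satisfies $(a,c),(c,b)\in q$. The cover pairs form the *transitive reduction* $tr(q)$. We use two elementary facts.

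* Deleting a cover pair leaves a poset. Indeed, transitivity could fail only through an element $c$ as above.
* A poset that contains $tr(q)$ contains $q$. Indeed, for $(a,b)\in q$, the steps of a longest $q$-chain from $a$ to $b$ are cover pairs.

In examples we list only the off-diagonal pairs. Thus $\langle ab,ac\rangle$ consists of $(a,b)$, $(a,c)$ and the diagonal.

## 4. Union-Free Generic Sets of Posets

The next two definitions are due to Blocher et al. (2022, 2023).

**Definition 1.** The *closure* of a nonempty set $S\subseteq\mathcal P$ is
$$\gamma(S)=\Big\{q\in\mathcal P \;\Big|\; \bigcap_{p\in S}p\subseteq q\subseteq\bigcup_{p\in S}p\Big\},$$
and $\gamma(\emptyset)=\emptyset$.

Clearly $S\subseteq\gamma(S)$, and $A\subseteq\gamma(S)$ implies $\gamma(A)\subseteq\gamma(S)$. Reading the two inclusions of Definition 1 pair by pair gives
$$q\in\gamma(S)\iff\text{on each pair, some member of } S \text{ agrees with } q. \tag{1}$$

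**Definition 2.** A set $S\subseteq\mathcal P$ is *union-free generic (ufg)* if

* (C1) $S\subsetneq\gamma(S)$, and
* (C2) $\gamma(S)$ is not a union of closures of proper subsets of $S$.

We write $\mathscr S$ for the family of ufg sets.

**Definition 3.** Let $\#S\ge2$. An *ufg element* of $S$ is a poset that lies in $\gamma(S)$ but not in the closure of any proper subset of $S$.

A member $p$ of $S$ is never an ufg element of $S$, because $p\in\gamma(\{p\})$.

**Example 1.** Let $M=\{a,b,c,d\}$ and $S=\{\langle ab\rangle,\langle bc\rangle,\langle ac\rangle,\langle ad\rangle\}$. The poset $\langle ab,bc,ac,ad\rangle$ is an ufg element of $S$, and so $S\in\mathscr S$. Now let $B=S\setminus\{\langle ac\rangle\}$. By transitivity, no poset in $\gamma(B)$ contains both $(a,b)$ and $(b,c)$. Each poset in $\gamma(B)$ therefore lies in the closure of two members of $B$, and $B\notin\mathscr S$. Thus we cannot delete an arbitrary member from an ufg set.

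## 5. Properties of $\mathscr S$ and the UFG Depth

### 5.1 Connectedness of $\mathscr S$

The first lemma restates Definition 2. The second is the only step of the proof that uses the order axioms.

**Lemma 1.** *A set $S\subseteq\mathcal P$ with $\#S\ge2$ belongs to $\mathscr S$ if and only if it has an ufg element.*

*Proof.* The closures of the proper subsets of $S$ are contained in $\gamma(S)$. Condition (C2) says that together they miss some $q\in\gamma(S)$, that is, that $S$ has an ufg element. Such a $q$ is not in $S$, so (C2) implies (C1). ∎

**Lemma 2.** *For nonempty $S\subseteq\mathcal P$, any two posets in $\gamma(S)$ are joined by a path within $\gamma(S)$.*

*Proof.* It suffices to join every $q\in\gamma(S)$ to the poset $z=\bigcap_{p\in S}p$. If $q\neq z$, then $q\not\subseteq z$, so some cover pair of $q$ is not in $z$. Deleting it gives a smaller poset in $\gamma(S)$ that is adjacent to $q$. Repeating this step leads to $z$. ∎

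We can now prove the theorem. Parts 1 and 3 are exactly the corresponding claims of Blocher et al. (2024, Theorem 3). Part 2 needs a correction, which is explained in Remark 1.

**Theorem 3.**

1. *No one-element set belongs to $\mathscr S$.*
2. *For distinct posets $p_1,p_2$, we have $\{p_1,p_2\}\notin\mathscr S$ if and only if $p_1$ and $p_2$ are adjacent.*
3. *Every $S\in\mathscr S$ with $\#S=k\ge3$ has a subset $A\in\mathscr S$ with $\#A=k-1$.*

*Proof.* *Part 1.* Since $\gamma(\{p\})=\{p\}$, Condition (C1) fails.

*Part 2.* By Lemma 1, $\{p_1,p_2\}\notin\mathscr S$ if and only if $\gamma(\{p_1,p_2\})$ contains no third poset. In that case $p_1$ and $p_2$ are adjacent by Lemma 2. Conversely, if they are adjacent, no third relation lies between their intersection and their union.

*Part 3.* By Lemmas 1 and 2, there is a path within $\gamma(S)$ from an ufg element of $S$ to a member of $S$. Its last term is not an ufg element of $S$. Hence it has consecutive terms $q,q'$ such that $q$ is an ufg element of $S$ and $q'$ is not. Let $e$ be the pair on which they disagree.

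Choose an inclusion-minimal $A\subsetneq S$ with $q'\in\gamma(A)$. By (1), choose $p\in S$ that agrees with $q$ on $e$. On every other pair, some member of $A$ agrees with $q'$ and hence with $q$. Thus (1) gives
$$q\in\gamma(A\cup\{p\}).$$
As $q$ is an ufg element of $S$, this forces $A\cup\{p\}=S$, so $\#A=k-1\ge2$. By the minimality of $A$, the poset $q'$ is an ufg element of $A$. Lemma 1 gives $A\in\mathscr S$. ∎

**Remark 1.** Blocher et al. (2024) state Part 2 with the condition
$$\#\big(tr(p_1)\setminus tr(p_2)\big)=1\quad\text{or}\quad\#\big(tr(p_2)\setminus tr(p_1)\big)=1 \tag{2}$$
in place of adjacency.

Condition (2) is necessary for $\{p_1,p_2\}\notin\mathscr S$, and this follows from our Part 2. Indeed, let $p_2=p_1\cup\{e\}$ with $e\notin p_1$. Some cover pair of $p_2$ lies outside $p_1$, and it must be $e$. Every other cover pair of $p_2$ is also a cover pair of $p_1$. Hence $tr(p_2)\setminus tr(p_1)=\{e\}$.

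However, (2) is not sufficient. The transitive reductions of $p_1=\langle ab\rangle$ and $p_2=\langle ab,bc,ac\rangle$ differ only in $(b,c)$. Yet $\langle ab,ac\rangle$ is an ufg element of $\{p_1,p_2\}$, so this set belongs to $\mathscr S$. Theorem 3 thus contains every assertion of the original statement except this false implication.

### 5.2 Consequences for $\mathscr S$ and the UFG Depth

The proof of Part 3 works with any path. Choosing the path gives a stronger statement.

**Corollary 4.** *Let $S\in\mathscr S$ with $\#S=k\ge3$, and let $r\in S$. Then $S$ has an ufg subset of size $k-1$ that contains $r$. In particular, $S$ is the union of two ufg sets of size $k-1$.*

*Proof.* Let $q_0$ be an ufg element of $S$. Since $q_0\in\gamma(S)\setminus\gamma(S\setminus\{r\})$, by (1) there is a pair $e_0$ on which $r$ is the only member of $S$ that agrees with $q_0$. By Lemma 2, there is a path from $q_0$ to $r$ within $\gamma(\{q_0,r\})\subseteq\gamma(S)$. By (1), all its terms agree with $q_0$ on $e_0$.

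Run the proof of Part 3 with this path. Then $r$ is the only member of $S$ that agrees with $q'$ on $e_0$, so $q'\in\gamma(A)$ forces $r\in A$. For the last claim, apply the first one again with the member of $S\setminus A$ in the role of $r$. ∎

We turn to the depth itself. For a probability measure $\nu$ on $\mathcal P$, put $w(S)=\prod_{p\in S}\nu(\{p\})$. The *ufg depth* of a poset $q$ is
$$D(q,\nu)=\frac{\sum_{S\in\mathscr S:\,q\in\gamma(S)}w(S)}{\sum_{S\in\mathscr S}w(S)},$$
with value $0$ if the denominator vanishes. Blocher et al. (2024, Corollary 8) use (2) to describe when the depth is identically zero. The corrected statement is as follows.

**Corollary 5.** *The function $D(\cdot,\nu)$ is identically zero if and only if the support of $\nu$ consists of one poset or of two adjacent posets.*

*Proof.* The depth is identically zero exactly when the support contains no ufg set. Parts 1 and 2 of Theorem 3 settle supports of size at most two. Among any three distinct posets, two have cardinalities of the same parity. These two are not adjacent, so they form an ufg set. ∎

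## 6. Conclusion

The connectedness of $\mathscr S$ follows from the connectedness of each closure under changes of a single pair. Wherever a path in $\gamma(S)$ leaves the ufg elements of $S$, it arrives at an ufg element of a subset with one member fewer. Two directions suggest themselves.

**Other Classes of Relations:** A family of relations on $M$ is *well-graded* if any two members that disagree on $d$ pairs are joined by a path of $d$ steps within the family. Such a path changes only those $d$ pairs, so it stays in the closure of its endpoints. Hence Lemma 2, Theorem 3 and both corollaries hold with any well-graded family in place of $\mathcal P$. By Doignon and Falmagne (1997), this includes the interval orders and the semiorders, for which the resulting depth functions could be studied.

**Enumeration:** Corollary 4 restricts the candidates that have to be tested. We have not measured how much computation time this saves on benchmark data.
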